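# Overlap limits over-smoothing in hypergraph neural networks: sharp bounds, plateaus and cusps

Claude

*Autonomous unpublished manuscript*

## Abstract

Overlap-aware hypergraph neural networks group nodes by the overlapness of their egonets, on the premise that high overlap promotes over-smoothing. We ask how fast two-stage message passing can smooth when the overlap is prescribed. The relevant quantity is the ratio of degree to overlapness, which we call the reach. First, we prove a sharp Alon–Boppana bound for weighted, irregular uniform hypergraphs with overlapping hyperedges. It strengthens the Feng–Li bound and shows that, at a fixed degree, overlap slows the fastest possible smoothing. Second, we study the least asymptotic second eigenvalue $\lambda^*(K)$ of uniform hypergraphs of reach at most $K$. It equals $1/K$ exactly when $K$ is an integer, and it is constant on $[m,m+1/21]$ for every integer $m\ge1$. Third, we determine its singularity to the left of each integer $m\ge2$: $1/\lambda^*(m-\varepsilon)=m-(4+o(1))\sqrt\varepsilon$. Both effects disappear when hyperedges of different sizes are allowed.

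## 1. Introduction

Hypergraph neural networks (HGNNs) commonly propagate features in two stages. Each hyperedge averages its nodes, and each node then combines its hyperedges with attention coefficients (Huang and Yang, 2021). Repeating this operation drives the node features toward a common value. This is known as over-smoothing, and its speed is governed by the second eigenvalue $\lambda_2$ of the propagation operator. A smaller $\lambda_2$ means faster smoothing.

On one hand, Yang et al. (2025) proposed OMA-HGNN, which assigns nodes to different tasks according to their egonet overlapness $p_v$. They motivate this design by arguing that high overlap makes messages redundant and over-smoothing more likely. However, they do not quantify the relation between $p_v$ and the spectrum.

On the other hand, spectral hypergraph theory gives sharp lower bounds on $\lambda_2$ in terms of the degree and the hyperedge size (Feng and Li, 1996). These bounds take the same value whether the hyperedges at a node are almost disjoint or almost identical.

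We therefore ask: **what is the fastest smoothing compatible with a given overlap?** A short argument gives $\lambda_2\ge\min_v p_v/d_v-o(1)$, where $d_v$ is the degree. This suggests that a node behaves as if it had $d_v/p_v$ disjoint hyperedges. For uniform hypergraphs, which include nearest-neighbor hypergraphs, we show that this effective number gets rounded: a small fractional part contributes nothing. Our contributions are the following.

- We extend the Feng–Li bound to irregular weighted hypergraphs, with the number of distinct neighbors in place of the degree (Theorem 1). The extension is attained for infinitely many overlap levels.
- We prove a lower bound in which each node's ratio $d_v/p_v$ is rounded down whenever its fractional part is at most $1/21$ (Theorem 2). The constant does not depend on the degrees, weights or hyperedge size.
- We determine the optimal eigenvalue exactly on an interval to the right of every positive integer. To the left of every integer $m\ge2$ we find a square-root cusp, with its sharp constant (Theorem 3).

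Section 2 discusses earlier work and Section 3 fixes the model. Section 4 states the results, Section 5 compares them with the baseline bounds, and Section 6 concludes. The proofs are in the appendices.

## 2. Related works

### 2.1. Overlap and over-smoothing in HGNNs

Lee et al. (2021) introduced overlapness, and Yang et al. (2025) brought it into HGNNs. Oono and Suzuki (2020) related over-smoothing in graph networks to the spectral gap. Chen et al. (2022), Sun et al. (2026) and Zhou et al. (2026) developed such analyses for hypergraphs. These results bound smoothing in terms of the gap, whereas we ask which gaps an overlap level permits.

### 2.2. Alon–Boppana bounds

Feng and Li (1996) extended the Alon–Boppana theorem (Nilli, 1991) to $d$-regular $k$-uniform hypergraphs. In our normalization, their bound is

$$\lambda_2\ge \frac{(\sqrt{d-1}+\sqrt{k-1})^2}{dk}-o(1).\tag{1}$$

Cioabă et al. (2022) refined it for finite order. Srivastava and Trevisan (2018) and Polyanskii and Sadykov (2023) treated weighted graphs.

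The closest result is due to Chapman et al. (2020). For $a$-regular graphs with $b$-regular links, they proved the sharp bound $b+2\sqrt{a-b-1}-o(1)$ on the second adjacency eigenvalue, and they improved it when the links expand. After rescaling, the case $t=1$ of our Theorem 1 has this form with $b=k-2$. Their theorem requires equal edge weights and regular links, and overlapping hyperedges generally give neither. To our knowledge, the plateaus and cusps have no counterpart in this literature.

### 2.3. Techniques

Decaying test functions are standard in Alon–Boppana arguments. Neighborhoods were used as test sets by Gleich and Seshadhri (2012). Our grouping of hyperedges is related to the components of intersecting maximum cliques studied by Hajnal and Kostochka; see King (2011). Our constructions use the Ramanujan coverings of Hall et al. (2018), which extend those of Marcus et al. (2015).

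## 3. Preliminaries

### 3.1. Hypergraphs and overlapness

Hypergraphs are finite, have no isolated nodes, and may have repeated hyperedges. Let $V$ be the node set, $d_v$ the number of hyperedges containing $v$, and $N(v)$ their union. The overlapness and the *reach* of $v$ are

$$p_v=\frac{\sum_{e\ni v}|e|}{|N(v)|},\qquad K_v=\frac{d_v}{p_v}.$$

In a $k$-uniform hypergraph, $K_v=|N(v)|/k$. At a fixed degree, high overlap means small reach.

Two nodes are adjacent if they share a hyperedge, and $B_R(v)$ is the ball of radius $R$. We write $\Delta$ for an upper bound on all $|N(v)|$, so that $|B_R(v)|\le\Delta^R$.

### 3.2. Two-stage message passing

Give the hyperedges weights $w_e>0$, and write $\bar f_e$ for the mean of $f$ over $e$. The propagation operator is

$$(Pf)(v)=\sum_{e\ni v}\frac{w_e}{D_v}\,\bar f_e,\qquad D_v=\sum_{e\ni v}w_e .$$

The structural attention of Yang et al. (2025), normalized to sum to one, is the case $w_e=1/d_e$, where $d_e$ is the mean degree in $e$. Their feature attention has this form when its score activation is linear on the scores that occur, because the node's own term then cancels in the softmax. We study $P$ with fixed weights.

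Put $\pi_v=D_v/\sum_yD_y$ and $\omega_e=w_e|e|/\sum_yD_y$. Then $\langle f,Ph\rangle_\pi=\sum_e\omega_e\bar f_e\bar h_e$, so $P$ has eigenvalues $1=\lambda_1\ge\lambda_2\ge\dots\ge0$. The norm of $P^\ell$ on centered features is $\lambda_2^\ell$.

For vectors $u_v$ in a Euclidean space, the variational principle applied to each coordinate gives

$$\sum_e\omega_e\|\bar u_e\|^2\le\lambda_2\sum_v\pi_v\|u_v\|^2+\Big\|\sum_v\pi_vu_v\Big\|^2.\tag{2}$$

If each $u_v$ is a function supported in $B_R(v)$, then by Cauchy–Schwarz the last term is at most $\Delta^R\pi_{\max}\sum_v\pi_v\|u_v\|^2$.

### 3.3. The optimal smoothing factor

A sequence of weighted hypergraphs is *diffuse* if its egonet sizes are bounded and $\pi_{\max}\to0$. For example, this holds when $|V|\to\infty$ while degrees, hyperedge sizes and weight ratios stay bounded.

For $K\ge1$, let $\lambda^*(K)$ be the infimum of $\liminf\lambda_2$ over all $k\ge2$ and all diffuse sequences of weighted $k$-uniform hypergraphs satisfying $p_v\ge d_v/K$ at every node.

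## 4. The proposed bounds

### 4.1. Hyperedges of arbitrary sizes

Without uniformity, the answer depends smoothly on the reach.

**Proposition 1.** *Every hypergraph with unit weights satisfies*

$$\lambda_2\ge\frac{\sum_vp_v|N(v)|}{\sum_vd_v|N(v)|}-\Delta\pi_{\max}.$$

*For every real $K>1$, the infimum of $\liminf\lambda_2$ over diffuse sequences of such hypergraphs with reach at most $K$ is $1/K$.* (Proof: see Appendix B.)

### 4.2. A fixed hyperedge size

**Theorem 1.** *Fix $k\ge2$ and reals $\Delta,t$ with $0<t\le\min\{k,\Delta-k\}$. Consider a diffuse sequence of weighted $k$-uniform hypergraphs in which $|N(v)|\le\Delta$ and any two intersecting hyperedges share at least $t$ nodes. Then*

$$\liminf\lambda_2\ge\frac{\big(k-t+\sqrt{t(\Delta-k)}\big)^2}{k(\Delta-t)}.\tag{3}$$

*The bound is attained if $k=rt$ and $\Delta=t(m(r-1)+1)$ for integers $t\ge1$ and $m,r\ge2$.* (Proof: see Appendix D.)

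The intersection condition always holds with $t=1$. For a $d$-regular hypergraph, the choice $\Delta=d(k-1)+1$ recovers (1). If every node has overlapness at least $p$, we may instead take $\Delta=dk/p$.

### 4.3. Rounding the reach

For an integer $m\ge1$ and $0\le x<1$, define

$$\psi(m+x)=\max\Big\{m,\ m+x-\frac{1-x}{20}\Big\}.$$

Thus $\psi(K)<K$ unless $K$ is an integer, and $\psi(m+x)=m$ for $x\le1/21$.

**Theorem 2.** *Every weighted uniform hypergraph satisfies*

$$\lambda_2\ge\frac1{\sum_v\pi_v\,\psi(d_v/p_v)}-\Delta^2\pi_{\max}.$$

(Proof: see Appendix E.)

The nodes may have entirely different overlap levels. The proof groups nearly identical hyperedges into bundles. Each bundle costs one unit of test-vector mass at a node, even when its union is larger than one hyperedge. Hyperedges outside bundles have enough partial overlap to pay for the remaining fraction.

### 4.4. Plateaus and cusps

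**Theorem 3.** *The optimal smoothing factor has the following properties.*

1. *For all $K\ge1$, $\lfloor K\rfloor\le1/\lambda^*(K)\le\psi(K)$. In particular, $\lambda^*(K)=1/K$ if and only if $K$ is an integer.*
2. *For every integer $m\ge1$,*
$$\lambda^*(K)=\frac1m\quad\text{for }m\le K\le m+\frac1{21},\qquad\text{whereas}\quad\lambda^*\Big(m+\frac23\Big)<\frac1m.$$
3. *For every fixed integer $m\ge2$, as $\varepsilon\downarrow0$,*
$$\frac1{\lambda^*(m-\varepsilon)}=m-(4+o(1))\sqrt\varepsilon.$$
4. *For every integer $r\ge2$, $\lambda^*(2-1/r)=\frac12+\frac{\sqrt{r-1}}r$.*

(Proof: see Appendix F.)

Thus, at an integer reach, allowing slightly larger egonets gives no faster smoothing at all. Requiring the reach to be smaller by $\varepsilon$ costs order $\sqrt\varepsilon$.

### 4.5. Scope

The results concern the best attainable $\lambda_2$. They do not say that $\lambda_2$ increases whenever the overlap of one particular hypergraph increases.

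They also fail for attention that is unrestricted at each node. Take the Kautz digraph on words of length $\ell$ with out-degree $k-1$. Its adjacency matrix $A$ has the property that $A^\ell+A^{\ell-1}$ is the all-ones matrix. Form one hyperedge from each node and its out-neighbors, and let that node attend only to this hyperedge. All in-neighbors of a node have the same out-neighbors, so the reach is at most $3$. Yet the nontrivial eigenvalues of $(I+A)/k$ lie in $\{0,1/k\}$.

## 5. Comparative analysis

The values below are evaluations of the theorems; no experiments were run.

**Table 1.** Least asymptotic $\lambda_2$ for $12$-regular $5$-uniform hypergraphs.

| Overlapness at least | $60/49$ | $60/25$ | $60/17$ | $60/13$ | $60/9$ |
|---|---|---|---|---|---|
| Feng–Li bound (1) | 0.471 | 0.471 | 0.471 | 0.471 | 0.471 |
| Exact value (Theorem 1) | 0.471 | 0.598 | 0.696 | 0.777 | 0.900 |

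These values are attained by the examples of Theorem 1 with $m=12,6,4,3,2$, after repeating each hyperedge $12/m$ times.

**Table 2.** Optimal smoothing factors near $K=2$.

| Reach $K$ | $5/3$ | $7/4$ | $1.9$ | $1.99$ | $2$ | $2+1/21$ |
|---|---|---|---|---|---|---|
| Arbitrary sizes (Proposition 1) | 0.600 | 0.571 | 0.526 | 0.503 | 0.500 | 0.488 |
| Uniform (Theorem 3) | 0.971 | 0.933 | 0.800 | 0.599 | 0.500 | 0.500 |

## 6. Conclusion

We have quantified how egonet overlapness restricts over-smoothing. At a fixed degree, overlap raises the least attainable second eigenvalue. For uniform hypergraphs, the optimal eigenvalue has a plateau after every positive integer reach and a square-root cusp before every integer reach $m\ge2$. The exact plateau widths, which lie between $1/21$ and $2/3$, remain open, as does the full function $\lambda^*$.

## Appendix A. Lemma 1

Each partition of a finite set defines an orthogonal projection, which averages over its blocks. Merging blocks decreases this projection in the semidefinite order.

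**Lemma 1.** *For integers $j,t\ge2$ and $M\ge1$, a set of $tM$ points has $j$ partitions into blocks of size $t$ whose projections satisfy, on centered functions,*

$$E_1+\dots+E_j\preceq\frac{(\sqrt{j-1}+\sqrt{t-1})^2}{t}\,I\preceq\big(1+\sqrt{j/t}\big)^2I.$$

*The last bound also holds for $j=1$.*

*Proof.* We use Theorem 1.2 of Hall et al. (2018). It states that, for every $M$, a finite connected loopless graph has an $M$-fold covering whose new eigenvalues are at most the spectral radius of its universal cover.

Apply this to the complete bipartite graph with sides of sizes $t$ and $j$. The spectral radius in question is $\sqrt{j-1}+\sqrt{t-1}$, and the old eigenvalues are $\pm\sqrt{tj}$ and $0$. Take the vertices above the first side as points. For each vertex of the second side, the neighborhoods of its $M$ lifts partition these points. If $H$ is the biadjacency matrix of the covering, then $\sum_iE_i=HH^{\mathsf T}/t$, which gives the claim. The case $j=1$ is trivial. ∎

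## Appendix B. Proof for Proposition 1

Apply (2) to $u_v=\mathbf 1_{N(v)}$ with the counting norm. Since $\bar u_e=1$ on $e$, the left side is at least

$$\frac{\sum_e|e|^2}{\sum_vd_v}=\frac{\sum_vp_v|N(v)|}{\sum_vd_v}.$$

Also $\sum_v\pi_v\|u_v\|^2=\sum_vd_v|N(v)|/\sum_vd_v$. This proves the inequality, and hence the lower bound $1/K$.

For sharpness, choose integers $b>a\ge1$ with $b/a<K$. Take $b-a+1$ partitions from Lemma 1, with $t$ dividing $M$. Merge the blocks of the first partition into sets of size $t^2$, and use each such set $a$ times as a hyperedge. Use every block of the other partitions once.

Every node has degree $b$, and its reach is at most $b(t^2+bt)/(at^2)$, which is below $K$ for large $t$. Moreover $P\preceq\frac ab\sum_iE_i$, so $\lambda_2\le\frac ab(1+\sqrt{b/t})^2$. Let $M\to\infty$, then $t\to\infty$, then $b/a\uparrow K$. ∎

## Appendix C. Lemma 2

From now on, hypergraphs are $k$-uniform. Put $\mu(X)=|X|/k$, so that every hyperedge has measure $1$. Integrals, and norms and inner products without subscripts, refer to $\mu$.

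Fix $0<\sigma<\tau<1$. Link two hyperedges if $\mu(e\cap f)\ge\tau$. A connected component $C$ of this relation is a *bundle* if its union $U_C$ has measure at most $1+\sigma$. Any two hyperedges of a bundle intersect, so $U_C$ has diameter at most $2$. We say that $v$ lies in $C$ if $v\in U_C$, and we define the unit vector

$$\gamma_C=\mathbf 1_{U_C}/\sqrt{\mu(U_C)}.$$

Hyperedges outside bundles are *loose*. Let $N'(v)$ be the union of the loose hyperedges containing $v$. For loose $e$, put $a_e=\int_e\mathbf 1_{N'(v)}\,d\mu(v)$.

**Lemma 2.** *Every loose hyperedge satisfies $\|a_e\|^2\ge1+s$, where*

$$s=\min\{y^2(1-y):\ \tau-\sigma\le y\le1-\sigma\}.$$

*Proof.* We have $a_e=1$ on $e$, and $a_e\ge\mu(e\cap f)$ on every loose hyperedge $f$.

List the component of $e$ as $f_0=e,f_1,\dots$, with each term linked to an earlier one. Stop at the first $f_n$ for which the union has measure greater than $1+\sigma$. For $i<n$ we have $\mu(f_i\setminus e)\le\sigma$. Since $f_n$ is linked to one of these, $y=\mu(f_n\cap e)\ge\tau-\sigma$.

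If $y\le1-\sigma$, the set $f_n\setminus e$ contributes at least $y^2(1-y)\ge s$ to $\|a_e\|^2$. Otherwise $a_e\ge1-\sigma$ on $\bigcup_{i\le n}f_i\setminus e$. This set has measure greater than $\sigma$, so it contributes at least $\sigma(1-\sigma)^2\ge s$. ∎

Since $y^2(1-y)$ is unimodal, the minimum defining $s$ is attained at an endpoint.

## Appendix D. Proof for Theorem 1

The right side of (3) is at most $1$ by Cauchy–Schwarz, so we may assume that the hypergraph is connected.

**Step 1: the test function.** Fix $\zeta>1$ and put $\Lambda=\zeta^2(\Delta-t)>k$. Let $e_0$ be a hyperedge containing a node of mass $\pi_{\max}$. Write $\phi(e)=\sum_{x\in e}\phi(x)$, and define $\phi$ by

$$\phi=1\ \text{ on }e_0,\qquad\phi(v)=\Lambda^{-1}\max_{e\ni v}\phi(e)\ \text{ for }v\notin e_0 .$$

This is a fixed-point equation for a contraction of $[0,1]^V$ in the maximum norm, so it has a solution. The solution is positive by connectedness, and $\phi(v)\ge\phi(e)/\Lambda$ whenever $v\in e$.

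Let $e(v)$ attain the maximum, with $e(v)=e_0$ for $v\in e_0$. Then

$$x\in e(v)\quad\Longrightarrow\quad\phi(x)\ge\phi(v).\tag{4}$$

If $y$ maximizes $\phi$ on a hyperedge $e$, then by (4) so does every node of $e\cap e(y)$. Hence the maximum on each hyperedge is attained at least $t$ times.

**Step 2: localization.** Each node $x$ belongs to $e(v)$ for at most $\Delta-t$ nodes $v\notin e_0$. Indeed, all such $v$ lie in $N(x)$. If $x\in e_0$, the $k\ge t$ nodes of $e_0$ are excluded. Otherwise the maximum of $\phi$ on $e(x)$ is at least $\Lambda\phi(x)/k>\phi(x)$, and (4) excludes the nodes attaining it.

For $Z=\sum_v\zeta^{\operatorname{dist}(v,e_0)}\phi(v)$, it follows that $\Lambda(Z-k)\le\zeta(\Delta-t)Z$. Thus $Z\le Z_0:=k\zeta/(\zeta-1)$.

Let $f=\sqrt\phi$, so that $\|f\|_\pi^2\ge\pi_{\max}$. Splitting at distance $R$ from $e_0$ and applying Cauchy–Schwarz to both parts gives

$$\sum_v\pi_vf(v)\le\Big(\sqrt{k\Delta^R\pi_{\max}}+\sqrt{Z_0\zeta^{-R}}\Big)\|f\|_\pi .$$

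As $R$ is arbitrary, the left side is $o(\|f\|_\pi)$ along a diffuse sequence.

**Step 3: one hyperedge.** Rescale $\phi$ on $e$ so that its sum is $\Lambda$. Its values are then at least $1$. The largest occurs at least $t$ times, so all values are at most $B=(\Lambda-k+t)/t$. Concavity gives $\sqrt y\ge1+(y-1)/(\sqrt B+1)$ on $[1,B]$. Summing over $e$,

$$\sum_{x\in e}\sqrt{\phi(x)}\ge k+t(\sqrt B-1).$$

Undoing the rescaling, we obtain

$$(\bar f_e)^2\ge\frac{\big(k-t+\sqrt{t(\Lambda-k+t)}\big)^2}{k\Lambda}\ \overline{(f^2)}_e .$$

Sum with weights $\omega_e$, apply (2) and Step 2, and let $\zeta\downarrow1$. This proves (3).

**Step 4: sharpness.** Take $m$ partitions into blocks of size $r$ from Lemma 1, and replace every point by $t$ copies. This preserves the nonzero spectrum of $P$. The hypotheses hold, and $\lambda_2\le(\sqrt{m-1}+\sqrt{r-1})^2/(mr)$, which equals the right side of (3). ∎

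## Appendix E. Proof for Theorem 2

Use Appendix C with $\tau=1/3$ and $\sigma=1/16$. Then

$$s=\min\Big\{\frac{5915}{110592},\frac{225}{4096}\Big\}>\frac1{19}.$$

Put $\theta=\sqrt{19/20}$, so that $\theta^2(1+s)\ge1$.

Suppose $v\in e$, where $e$ belongs to a bundle $C$. Let $M(v,e)$ be the set of $y\in e$ such that some hyperedge outside $C$ contains both $v$ and $y$. Put $h(v,e)=\mu(M(v,e))$.

We construct functions $u_v\ge0$, supported in $B_2(v)$, with three properties:

- **(a)** $u_v^2\ge4/5$ on $N(v)$, and $u_v\ge\theta$ on $N'(v)$.
- **(b)** $\langle u_v,\gamma_C\rangle\ge1-h(v,e)/5$ whenever $v\in e\in C$.
- **(c)** $\|u_v\|^2\le\psi(K_v)$.

**Step 1: construction.** Write $K_v=m+x$ with $m=\lfloor K_v\rfloor$. If $v$ lies in no loose hyperedge and in at most $m$ bundles, let $u_v$ be the pointwise maximum of their vectors $\gamma_C$. All three properties hold, since $\gamma_C^2\ge16/17$ on $U_C$.

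Otherwise, for each bundle $C$ at $v$, choose $e_C\in C$ containing $v$ that minimizes $h(v,e_C)$. Put $h_C=h(v,e_C)$ and $F_C=e_C\setminus M(v,e_C)$. The set $F_C$ has measure $1-h_C$ and misses every hyperedge through $v$ outside $C$. In particular, the sets $F_C$ are disjoint.

Let $J$ be the set of these bundles with $h_C<1/2$, and define

$$\xi=\theta\,\mathbf 1_{N(v)\setminus\bigcup_{C\in J}F_C},\qquad\xi_C=\sqrt{1-h_C/4}\;\gamma_C,\qquad u_v=\max\Big\{\xi,\ \max_{C\in J}\xi_C\Big\}.$$

For $C\in J$ we have $\xi_C^2\ge14/17>4/5$ on $U_C$. Also $N'(v)$ misses every $F_C$. This gives (a).

For $C\in J$, property (b) follows from $\sqrt{1-h_C/4}\ge1-h_C/5$. If $v\in e\in C\notin J$, then $\xi=\theta$ on $e$ and $h(v,e)\ge1/2$. Hence

$$\langle u_v,\gamma_C\rangle\ge\theta\sqrt{16/17}>9/10\ge1-h(v,e)/5 .$$

**Step 2: the norm.** Pointwise,

$$u_v^2\le\xi^2+\sum_{C\in J}\big(\xi_C^2-\min\{\xi_C^2,\xi^2\}\big).$$

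On $M(v,e_C)$ we have $\xi=\theta$, so the minimum is at least $4/5$ there. Therefore

$$\|u_v\|^2\le\frac{19}{20}\Big(K_v-\sum_{C\in J}(1-h_C)\Big)+\sum_{C\in J}\Big(1-\frac{h_C}4-\frac{4h_C}5\Big)=\frac{19}{20}K_v+\frac{\Sigma}{20},$$

where $\Sigma=\sum_{C\in J}(1-2h_C)=2\sum_{C\in J}\mu(F_C)-|J|$. There are three cases.

- If $|J|\le m-1$, then $\Sigma\le m-1$.
- If $|J|\ge m+1$, then $\Sigma\le2K_v-m-1=m-1+2x$.
- If $|J|=m$, some hyperedge through $v$ lies outside all bundles of $J$, because the first case of Step 1 does not apply. It misses every $F_C$ with $C\in J$, so $\Sigma\le2(K_v-1)-m=m-2+2x$.

In all cases $\Sigma\le m-1+2x$. Thus $\|u_v\|^2\le K_v-(1-x)/20$, which proves (c).

**Step 3: hyperedge means.** We show that $\|\bar u_e\|\ge1$ for every $e$. For loose $e$, property (a) gives $\bar u_e\ge\theta a_e$, and Lemma 2 applies.

Now let $e\in C$, and put $\bar h=\int_eh(v,e)\,d\mu(v)$. By (b),

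$$\int_{U_C}\bar u_e^2\ge\langle\bar u_e,\gamma_C\rangle^2\ge1-\frac25\bar h .$$

If $y\in M(v,e)$, some hyperedge $f\notin C$ contains $v$ and $y$. It is not linked to $e$, so $\mu(f\setminus U_C)\ge1-\tau-\sigma>1/2$. By (a), $u_vu_y\ge4/5$ on $f$. Hence

$$\int_{V\setminus U_C}\bar u_e^2=\int_e\int_e\Big(\int_{V\setminus U_C}u_vu_y\Big)\,d\mu(y)\,d\mu(v)\ge\frac25\bar h .$$

The two estimates give $\|\bar u_e\|^2\ge1$. The theorem now follows from (2) and (c). ∎

## Appendix F. Proof for Theorem 3

**Step 1: constructions, and parts 1, 2 and 4.** Use the blocks of $m$ partitions from Lemma 1 as hyperedges. The reach is at most $m$, and $\lambda_2\le(1+\sqrt{m/t})^2/m$. Thus $\lambda^*(m)\le1/m$. Since $\lambda^*$ is nonincreasing and $\psi$ is nondecreasing, Theorem 2 now gives part 1 and the plateau in part 2.

Next fix $m,r\ge2$. Take $m-1$ partitions of $trM$ points into blocks of size $t$ from Lemma 1, with projections $E_1,\dots,E_{m-1}$. Regard the $rM$ blocks of the first partition as points, and apply Lemma 1 to them with two partitions and block size $r$. This gives two partitions of the nodes into sets of size $k=rt$. On centered functions, their projections satisfy

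$$G+G'\preceq c_rE_1,\qquad c_r=(1+\sqrt{r-1})^2/r .$$

Use these sets as hyperedges of weight $1/c_r$. Merge the blocks of each remaining partition in groups of $r$, and use the resulting sets with weight $1$.

At each node, the first two hyperedges share a block of size $t$, so the reach is at most $m-1/r$. Every node has $D_v=D:=m-2+2/c_r$, and $P\preceq D^{-1}\sum_iE_i$ on centered functions. Letting $M\to\infty$ and then $t\to\infty$ gives

$$\frac1{\lambda^*(m-1/r)}\ge D=m-\frac{4\sqrt{r-1}}{r+2\sqrt{r-1}}\ge m-\frac4{\sqrt{r+1}}.\tag{5}$$

For $r=3$ we have $D>m-1$, which completes part 2.

For $m=2$, (5) gives the upper bound in part 4. If the reach is at most $2-1/r$, any two intersecting hyperedges share at least $k/r$ nodes. Theorem 1 with $t=k/r$ and $\Delta=2k-t$ gives the matching lower bound.

Taking $r=\lfloor1/\varepsilon\rfloor$ in (5) gives $1/\lambda^*(m-\varepsilon)\ge m-4\sqrt\varepsilon$ for $\varepsilon\le1/2$. To finish part 3, we fix $0<\delta<1/10$ and prove that, for all sufficiently small $\varepsilon$,

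$$\lambda^*(m-\varepsilon)\ge\frac1m+\frac{4(1-\delta)^7}{m^2}\sqrt\varepsilon .\tag{6}$$

**Step 2: parameters.** Consider a hypergraph of reach at most $m-\varepsilon$. Normalize $\sum_ew_e=1$, so that $\pi_v=D_v/k$ and $\omega_e=w_e$.

Use Appendix C with $\tau=(m+1)^{-2}$. Any $m+1$ pairwise unlinked hyperedges have a union of measure greater than $m$. Hence the hyperedges at a node belong to at most $m$ components.

Put $\theta^2=1/(1+s)$. For small $\sigma$ we have $s=\sigma(1-\sigma)^2$ and $\theta^2=1-\sigma+O(\sigma^2)$. Choose $\sigma\le\delta^2/m$ in this range, small enough that

$$\theta^2m+(m-1)\sigma\le m-\sigma/2 .$$

Put $\eta=\sigma/(4m^2)$ and $c=\eta/m^2$. These constants depend only on $m$ and $\delta$. Assume $\varepsilon\le\delta$ and $4\sqrt\varepsilon\le c$.

For each bundle $C$, define

$$W_C=\sum_{e\in C}w_e,\qquad\varphi_C=\frac1{W_C}\sum_{e\in C}w_e\mathbf 1_e,\qquad q_{vC}=\frac{W_C\varphi_C(v)}{D_v}.$$

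Let $L$ be the union of the loose hyperedges. Let $T$ be the set of nodes $v\notin L$ such that:

- $v$ lies in exactly $m$ bundles, each with $q_{vC}\ge(1-\delta)/m$;
- any two of these bundles satisfy $\mu(U_C\cap U_{C'})\le\eta$.

In Step 4 we choose unit vectors $\tilde\gamma_C\ge\gamma_C\mathbf 1_{V\setminus T}$. Given these, put

$$\Gamma_e=\begin{cases}\tilde\gamma_C,&e\in C,\\ a_e/\|a_e\|,&e\text{ loose},\end{cases}\qquad z_v=\sum_{e\ni v}\frac{w_e}{D_v}\Gamma_e,\qquad Y=\sum_v\pi_v\|z_v\|^2.$$

**Step 3: nodes outside $T$.** For every such choice, we claim that

$$\sum_{v\notin T}\pi_v\Big(\|z_v\|^2-\frac1m\Big)\ge c\,\pi(V\setminus T).\tag{7}$$

Let $\Gamma_e^0$ and $z_v^0$ be the vectors obtained by taking $\tilde\gamma_C=\gamma_C$. For $v\in L$, let $u_v$ be the pointwise maximum of $\theta\mathbf 1_{N(v)}$ and the vectors $\gamma_C$ of the bundles at $v$. There are at most $m-1$ such bundles. Each contains a hyperedge $e\subseteq N(v)$, so it increases $\|u_v\|^2$ by at most

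$$\int(\gamma_C^2-\theta^2\mathbf 1_e)_+=\max\{1-\theta^2,\ 1-1/\mu(U_C)\}\le\sigma .$$

Thus $\|u_v\|^2\le m-\sigma/2$.

If $e$ is in a bundle and $v\in e\cap L$, then $\langle u_v,\Gamma_e^0\rangle\ge1$. If $e$ is loose, then $e\subseteq L$ and $\langle\bar u_e,\Gamma_e^0\rangle\ge\theta\|a_e\|\ge1$. Summing over hyperedges gives $\sum_{v\in L}\pi_v\langle u_v,z_v^0\rangle\ge\pi(L)$. Since $\|z\|^2\ge2\langle u,z\rangle/m-\|u\|^2/m^2$ for all vectors $u,z$,

$$\sum_{v\in L}\pi_v\|z_v^0\|^2\ge\Big(\frac1m+2\eta\Big)\pi(L).$$

We next check that $\langle\Gamma_e,\Gamma_f\rangle\ge\langle\Gamma_e^0,\Gamma_f^0\rangle-\eta$ for all $e,f$.

- Within one bundle, both inner products equal $1$.
- If one hyperedge is loose, its vector is supported in $L\subseteq V\setminus T$, so there is no decrease.
- For distinct bundles with $\mu(U_C\cap U_{C'})>\eta$, the intersection misses $T$, so again there is no decrease.
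- For the remaining pairs, the original inner product is at most $\eta$.

Hence $\|z_v\|^2\ge\|z_v^0\|^2-\eta$, and $L$ contributes at least $\eta\,\pi(L)\ge c\,\pi(L)$ to (7).

For $v\notin L$, the shares $q_{vC}$ sum to $1$. Pad them with zeros to a list of length $m$. With sums over $C\ne C'$ taken over ordered pairs,

$$\|z_v\|^2-\frac1m=\sum_C\Big(q_{vC}-\frac1m\Big)^2+\sum_{C\ne C'}q_{vC}q_{vC'}\langle\tilde\gamma_C,\tilde\gamma_{C'}\rangle.\tag{8}$$

Suppose also that $v\notin T$. If some share is below $(1-\delta)/m$, the first sum is at least $\delta^2/m^2\ge c$. Otherwise two bundles at $v$ intersect in measure greater than $\eta$, and the second sum is at least $2(1-\delta)^2\eta/(m^2(1+\sigma))\ge c$. This proves (7).

**Step 4: overlap forces correlation.** Let $T'$ be the set of $v\in T$ with $\varphi_C(v)\ge1-\delta$ for all bundles $C$ at $v$. Since $\int_{U_C}(1-\varphi_C)\le\sigma$, the part of $U_C$ where $\varphi_C<1-\delta$ has measure at most $\sigma/\delta$. A node of $T$ in this part has $D_v\le mW_C$. Therefore

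$$\pi(T\setminus T')\le m\sigma/\delta\le\delta.\tag{9}$$

For distinct bundles, put $A_{CC'}=\int\varphi_C\varphi_{C'}$. For $v\in T'$, let $S_v$ be the sum of $A_{CC'}$ over unordered pairs of bundles at $v$.

From each bundle at $v$, independently draw a hyperedge with probability $w_e/W_C$, conditioned to contain $v$. The union of these $m$ hyperedges has measure at most $m-\varepsilon$. So the measures of their pairwise intersections sum to at least $\varepsilon$. The expected measure for the pair $C,C'$ is at most $A_{CC'}/(1-\delta)^2$. Hence $S_v\ge(1-\delta)^2\varepsilon$.

For $C\ne C'$, define the symmetric quantities

$$b_{CC'}=\int_{T'}\frac{\varphi_C(v)\varphi_{C'}(v)}{S_v}\,d\mu(v),\qquad\kappa_{CC'}=(1-\delta)^4\varepsilon\,b_{CC'}^2 .$$

Wherever the integrand is nonzero, $S_v\ge A_{CC'}$. The two lower bounds on $S_v$ give $b_{CC'}\le1$ and $(1-\delta)^2\varepsilon\,b_{CC'}\le A_{CC'}$. Consequently $\kappa_{CC'}\le\varepsilon$, and

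$$\sum_{C'\ne C}\kappa_{CC'}\le(1-\delta)^2\sum_{C'\ne C}A_{CC'}b_{CC'}\le(1-\delta)^2\mu(U_C\cap T)\le(1-\delta)\int_T\gamma_C^2.\tag{10}$$

By (10), we can decrease $\gamma_C^2$ on $T$ to obtain a nonnegative function $\nu_C^0$ with integral $1-\sum_{C'\ne C}\kappa_{CC'}$. Solve

$$\nu_C=\nu_C^0+\sum_{C'\ne C}\kappa_{CC'}\,\nu_{C'}$$

by its Neumann series. The row sums of $\kappa$ are at most $1-\delta$, so the series converges and each $\nu_C$ is a probability density. Set $\tilde\gamma_C=\sqrt{\nu_C}$. This is a unit vector with $\tilde\gamma_C\ge\gamma_C\mathbf 1_{V\setminus T}$, as required.

The next estimate is the usual argument for the Kantorovich inequality. Both factors of

$$\big(\tilde\gamma_C-\sqrt{\kappa_{CC'}}\,\tilde\gamma_{C'}\big)\big(\tilde\gamma_{C'}-\sqrt{\kappa_{CC'}}\,\tilde\gamma_C\big)$$

are nonnegative. Integrating the product gives

$$\langle\tilde\gamma_C,\tilde\gamma_{C'}\rangle\ge\frac{2\sqrt{\kappa_{CC'}}}{1+\kappa_{CC'}}\ge\rho_{CC'}:=2(1-\delta)^3\sqrt\varepsilon\;b_{CC'}.\tag{11}$$

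**Step 5: summation.** For every node, put

$$Q_v=\frac{1-\delta}m\sum_{C\ne C'}q_{vC}\,\varphi_{C'}(v)\,\rho_{CC'}.$$

A node lies in at most $m$ bundles, so $Q_v\le2\sqrt\varepsilon\le c/2$. For $v\in T$, (8) and (11) give $\|z_v\|^2-1/m\ge Q_v$. Together with (7), this yields

$$Y-\frac1m\ge\frac c2\,\pi(V\setminus T)+\sum_{v\in V}\pi_vQ_v .$$

Since $\sum_v\pi_vq_{vC}\varphi_{C'}(v)=W_CA_{CC'}$,

$$\sum_v\pi_vQ_v=\frac{2(1-\delta)^4\sqrt\varepsilon}m\sum_{C\ne C'}W_CA_{CC'}b_{CC'}.$$

Expanding $b_{CC'}$, we get

$$\sum_{C\ne C'}W_CA_{CC'}b_{CC'}=\sum_{v\in T'}\pi_v\sum_{C\ne C'}q_{vC}\,\varphi_{C'}(v)\frac{A_{CC'}}{S_v}\ge\frac{2(1-\delta)^2}m\,\pi(T').$$

Finally, $c/2\ge4\sqrt\varepsilon/m^2$, and (9) gives $\pi(V\setminus T)+\pi(T')\ge1-\delta$. Hence $Y$ is at least the right side of (6).

**Step 6: passage to $\lambda_2$.** We have $Y=\sum_ew_e\langle\Gamma_e,\bar z_e\rangle$. Cauchy–Schwarz and (2) give

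$$Y^2\le\lambda_2Y+\Big\|\sum_v\pi_vz_v\Big\|^2 .$$

Since $Y\ge1/m$, it remains to show that the last term tends to zero along a diffuse sequence.

If $\kappa_{CC'}>0$, then $U_C$ and $U_{C'}$ intersect, and each has diameter at most $2$. So the terms of order less than $R$ in the series for $\nu_C$ are supported in $B_{2R}(v)$, for every $v\in U_C$. The remaining terms have total integral at most $(1-\delta)^R$. For loose $e\ni v$, the vector $\Gamma_e$ is supported in $B_2(v)$.

Thus, for $R\ge1$, the part of $z_v$ outside $B_{2R}(v)$ has norm at most $(1-\delta)^{R/2}$. Also $\|z_v\|\le1$. Separating pairs of nodes according to whether their distance exceeds $4R$, we obtain

$$\Big\|\sum_v\pi_vz_v\Big\|^2\le\Delta^{4R}\pi_{\max}+2(1-\delta)^{R/2}.$$

Let $\pi_{\max}\to0$ and then $R\to\infty$. The threshold on $\varepsilon$ did not depend on $k$, so (6) holds. Letting $\varepsilon\downarrow0$ and then $\delta\downarrow0$ proves part 3. ∎
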